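\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Secrecy Rates and Capacity Results for the Relay Eavesdropper Channel with Non-Causal State at Transmitter and Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the memoryless relay eavesdropper channel whose i.i.d.\ state is known non-causally to the transmitter and the relay. For finite alphabets we prove a single-letter lower bound on the secrecy capacity under semantic security. It contains the decode-and-forward rate of Zarmehi and can exceed it by an arbitrarily large factor. When the outputs of the relay and the receiver are deterministic functions of the inputs and the state, the bound equals the secrecy capacity in two cases: if the state entropy is at least the logarithm of the eavesdropper's alphabet size, and, for every state distribution, if the relay transmits only over a private noiseless link. For the real Gaussian channel with a state of positive variance, we determine the secrecy capacity to within $\frac12\log_2 3<0.8$ bit for all gains and powers, and exactly under an explicit condition on the parameters.
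\end{abstract}

\section{Introduction}
Information-theoretic secrecy began with Shannon's cipher system \cite{shannon}, where security rests on a shared key. Wyner \cite{wyner} and Csisz\'ar and K\"orner \cite{ck} showed that channel noise can take the place of the key.

A channel state known to the transmitter is a further resource. Chen and Vinck \cite{chen} combined wiretap coding with Gel'fand--Pinsker coding \cite{gp}, and Chia and El Gamal \cite{chia} extracted a key from a state that the receiver also knows. Goldfeld, Cuff and Permuter \cite{gcp} improved on both with a superposition code, which was extended in \cite{bunin}. El-Halabi \emph{et al.} \cite{halabi} found the secrecy capacity when the receiver's output is deterministic, and came within half a bit of it for the degraded Gaussian channel. None of these models has a relay.

Relaying for secrecy was studied by Lai and El Gamal \cite{lai}, with capacity results for some orthogonal channels in \cite{aggarwal}. The value of randomness shared by cooperating transmitters was examined in \cite{wiese,lee}. Zarmehi \cite{zarmehi} introduced the relay eavesdropper channel with state information (REC-SI) considered here, and combined \cite{lai} with the decode-and-forward (DF) scheme of \cite{zaidi}. With $U=(U_1,U_2)$, his rate is the supremum of
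\begin{equation}\label{eq:old}
\bigl[R_{\rm DF}-I(U;Z)\bigr]^+,\qquad
R_{\rm DF}=\min\{I(U_1;Y_2|S,U_2),\ I(U;Y)-I(U;S)\}.
\end{equation}
That work gives no converse, and we know of no later improvement for this model.

The scheme behind \eqref{eq:old} pays separately for adapting to the state and for confusing the eavesdropper. It also makes the relay and the receiver decode the same codewords, and its rate has no term for the key that the state gives the transmitter and the relay. We remove these three restrictions in one lower bound (Theorem~\ref{th1}). We then prove converses that match it for two classes of channels with deterministic legitimate outputs (Theorem~\ref{th2}). For the Gaussian channel with nonzero state they come within $0.8$ bit of it (Theorem~\ref{th3}).

Our code has two levels. An inner code, which carries no message, ties each block to the previous one through hash values. It turns the network into a point-to-point wiretap channel with state, and the code of \cite{gcp,bunin} is applied to that channel. The idea that the transmitter can steer a relay which decodes no part of the message comes from distributed decode--forward \cite{lim} and cooperative binning \cite{kolte,gattegno}, neither of which has a secrecy constraint. The analysis uses the random binning method of \cite{osrb}.

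Section~\ref{sec:model} defines the model. Section~\ref{sec:dm} treats finite alphabets and Section~\ref{sec:gauss} the Gaussian channel. Section~\ref{sec:ex} gives examples, Section~\ref{sec:con} concludes, and the appendices contain the proofs.

\section{Notations and System Model}\label{sec:model}
\subsection{Notations}
Logarithms are to base two. We write $[x]^+=\max\{0,x\}$, $C_1(x)=\frac12\log(1+x)$, and $H_b$ for the binary entropy function. Total variation distance is abbreviated TV, and $\oplus$ is bitwise addition.

\subsection{System Model}
A discrete memoryless REC-SI has finite alphabets, an i.i.d.\ state with law $p(s)$, and a transition law $p(y_2,y,z|x_1,x_2,s)$. The inputs $X_1$ and $X_2$ belong to the transmitter and the relay. The outputs $Y_2$, $Y$ and $Z$ go to the relay, the receiver and the eavesdropper.

\begin{definition}
A code of length $n$ and rate $R$ has a message $M\in[1:2^{nR}]$ independent of $S^n$. The transmitter maps $(M,S^n)$ to $X_1^n$, the relay maps $(Y_2^{i-1},S^n)$ to $X_{2i}$, and the receiver estimates $M$ from $Y^n$. The two encoders may use independent private randomness.
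\end{definition}

\begin{definition}
A rate is achievable if there are codes whose maximal error probability and whose leakage $\max_{p(m)}I(M;Z^n)$ tend to zero (semantic security). The secrecy capacity $C_s$ is the supremum of achievable rates.
\end{definition}

Our converses assume only that, for a uniform message, the average error probability and $\frac1nI(M;Z^n)$ vanish. All results therefore also hold under this weaker criterion, which is the one used in the proof in \cite{zarmehi}.

\section{Achievable Secrecy Rate and Secrecy Capacity for REC-SI}\label{sec:dm}
\subsection{The Lower Bound}
\begin{definition}
Let $\mathcal P$ be the set of distributions on finite alphabets of the form
\[
p(s)\,p(t,w,v,x_1|s)\,p(x_2|t,s)\,p(y_2,y,z|x_1,x_2,s),
\]
together with three functions $U_0,U_1,U_2$ of $V$, such that $U_1$ is also a function of $W$ and $U_2$ is also a function of $T$. Put $U=(U_1,U_2)$.
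\end{definition}

\begin{definition}
For $p\in\mathcal P$, let
\begin{align*}
r&=I(W;Y_2|S,T),\\
\theta&=\min\{H(U|U_0,Y),\ H(U|U_0,S),\ H(U_2|S)+H(U_1|S,T,Y_2)\},\\
\Delta_0&=[I(T,W;U_0|S)-r]^+,\\
\Delta_1&=[I(T,W;V|S)-r-\theta]^+,\\
\Delta_2&=[I(T,W;V,Z|S)-H(S|V,Z)-r-\theta]^+,
\end{align*}
and define the rates
\[
\tilde R=I(V;Y)-I(V;S)-\Delta_1,\qquad
\hat R=I(V;Y|U_0)-I(V;Z|U_0)-\Delta_2 .
\]
\end{definition}

\begin{theorem}\label{th1}
For every discrete memoryless REC-SI,
\begin{equation}\label{eq:main}
C_s\ge\sup\min\{\tilde R,\hat R\},
\end{equation}
where the supremum is over all $p\in\mathcal P$ with $I(U_0;Y)\ge I(U_0;S)+\Delta_0$. This condition always holds when $U_0$ is constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app1}.
\end{proof}

The relay sends $T$ and decodes $W$, while the receiver decodes $V$. The variables $U_2$ and $U_1$ are the parts of $T$ and $W$ that the receiver also decodes, and $U_0$ is conceded to the eavesdropper. Without the terms $\Delta_j$, \eqref{eq:main} has the form of the bound of \cite{gcp} for one transmitter controlling both inputs. The $\Delta_j$ are the cost of coordinating with the relay. In $\Delta_2$, the state entropy $H(S|V,Z)$ pays part of that cost.

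\begin{corollary}\label{cor}
For every $p(u_1,u_2,x_1|s)p(x_2|u_2,s)$,
\begin{align}
C_s&\ge\min\{R_{\rm DF},\ I(U;Y)-I(U;Z),\ R_{\rm DF}-I(U;Z)+I(U;S)+H(S|U,Z)\}\label{eq:df}\\
&\ge R_{\rm DF}-[I(U;Z)-I(U;S)]^+.\notag
\end{align}
\end{corollary}
\begin{proof}
Take $T=U_2$, $W=U_1$, $V=U$ and $U_0$ constant. Then $\theta=\min\{H(U|Y),H(U|S)-r\}$, so $r+\theta=H(U|Y)+R_{\rm DF}$. Hence $\tilde R=R_{\rm DF}$ and $\Delta_2=[I(U;Y)-I(U;S)-H(S|U,Z)-R_{\rm DF}]^+$, which gives \eqref{eq:df}. The second line follows from $R_{\rm DF}\le I(U;Y)-I(U;S)$.
\end{proof}

\begin{remark}
Whenever \eqref{eq:old} is positive, \eqref{eq:df} exceeds it by at least $\min\{I(U;S),I(U;Z)\}$ for the same distribution. The statement in \cite{zarmehi} omits the restriction that $X_2$ is drawn from $(U_2,S)$, but its encoder obeys it, and we read the theorem that way. Some restriction is necessary. If $Y=Y_2=X_2$ and $S,Z$ are constant, then $C_s=0$, yet a uniform bit $X_2=U_1$ with $U_2$ constant makes \eqref{eq:old} equal to one.
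\end{remark}

\begin{remark}
With no relay and $T,W$ constant, \eqref{eq:main} is the bound of \cite{gcp}. With $S$ constant, \eqref{eq:df} is the DF rate of \cite{lai}. With $S,Z,U_0$ constant, $T=U_2=X_2$, $W=U_1$ and $V=(U_1,X_1,X_2)$, we obtain the partial DF rate of \cite{cover}. We do not claim that \eqref{eq:main} contains the noise-forwarding or compress-and-forward rates of \cite{lai}.
\end{remark}

\subsection{Capacity Results}
\begin{theorem}\label{th2}
Suppose that $Y$ and $Y_2$ are deterministic functions of $(X_1,X_2,S)$. The eavesdropper's channel may be noisy.

(a) We have
\begin{equation}\label{eq:cap}
C_s=\max_{p(x_1,x_2|s)}\min\{H(Y,Y_2|X_2,S),\ H(Y|S),\ H(Y|Z)\}
\end{equation}
provided that some maximizer satisfies $I(X_1,X_2,S;Z)\le H(S)$. In particular, \eqref{eq:cap} holds if $H(S)\ge\log|\mathcal Z|$.

(b) Suppose that $Y=(Y',X_2)$, that $Y'$ and $Y_2$ are functions of $(X_1,S)$, and that the eavesdropper's channel is $p(z|x_1,s)$. Let $R_0=\log|\mathcal X_2|$. Then, for every state distribution,
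\begin{equation}\label{eq:prim}
C_s=\max_{p(x_1|s)}\min\{H(Y',Y_2|S),\ H(Y'|S)+R_0,\ H(Y'|Z)+R_0,\ H(S,Y',Y_2|Z)\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app2}.
\end{proof}

\begin{remark}
Without a relay, \eqref{eq:cap} becomes the formula of \cite[Theorem 1]{halabi}. The last term of \eqref{eq:prim} comes from $\Delta_2$, so that penalty cannot be dropped from Theorem~\ref{th1}.
\end{remark}

\section{The Gaussian REC-SI}\label{sec:gauss}
\subsection{Channel Model}
We take the model of \cite{zarmehi} with real gains:
\begin{align*}
Y_2&=h_{sr}(X_1+S)+N_1,\\
Y&=h_{sd}(X_1+S)+h_{rd}(X_2+S)+N_2,\\
Z&=h_{se}(X_1+S)+h_{re}(X_2+S)+N_3 .
\end{align*}
The state is $\mathcal N(0,Q)$ and the noises are $\mathcal N(0,1)$, all independent and i.i.d.\ in time. The inputs satisfy $\frac1n\sum_i\mathbb EX_{ji}^2\le P_j$ for $j=1,2$. Write $Y_0=Y-N_2$, $P_3=Q$, and
\[
\mathbf h=(h_{sd},\,h_{rd},\,h_{sd}+h_{rd}),\qquad \mathbf g=(h_{se},\,h_{re},\,h_{se}+h_{re}).
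\]

\subsection{Secrecy Capacity of the Gaussian REC-SI}
Define
\begin{align}
\Gamma&=\max\min\bigl\{(h_{sr}^2+h_{sd}^2)\Var(X_1|X_2,S),\ \Var(Y_0|S),\ \Var(Y_0|Z)\bigr\},\label{eq:Gamma}\\
\lambda&=\max_{\mathbf b\in\mathbb R^3:\ b_j^2\le P_j}\ \frac{1+(\mathbf h\cdot\mathbf b)^2}{1+(\mathbf g\cdot\mathbf b)^2}.\label{eq:lambda}
\end{align}
The maximum in \eqref{eq:Gamma} is over zero-mean jointly Gaussian $(X_1,X_2,S)$ with $\mathbb EX_j^2\le P_j$ and $\mathbb ES^2=Q$. Let $\nu=\min\{h_{sr}^2,h_{sd}^2\}/\max\{h_{sr}^2,h_{sd}^2\}$, with $\nu=0$ if both gains vanish.

\begin{theorem}\label{th3}
Let $Q>0$.

(a) For all gains and powers,
\[
C_1(\Gamma)-\tfrac12\log(2+\nu)\le C_s\le C_1(\Gamma).
\]
The gap is at most $\frac12\log3$, and at most half a bit if $h_{sd}=0$ or $h_{sr}=0$.

(b) If $\lambda>1$ and some maximizer $\mathbf b$ in \eqref{eq:lambda} satisfies $h_{sd}^2(P_1-b_1^2)\ge\lambda^2/(\lambda-1)$, then $C_s=\frac12\log\lambda$.
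\end{theorem}
\begin{proof}
See Appendix~\ref{app3}.
\end{proof}

\begin{remark}
The proof draws an arbitrarily long common key from the real-valued state, which the model lets both encoders know exactly. This is why the gap does not depend on $Q$. Nothing is claimed for $Q=0$.
\end{remark}

\section{Numerical Examples}\label{sec:ex}
\subsection{Discrete Channel}
Fix an integer $k\ge2$. Let the inputs be binary, let $S$ consist of $2k-2$ uniform bits, and let $Y_2=X_1$ and $Y=(X_2,S)$. The eavesdropper sees $(X_1,X_2,S)$ through an erasure channel with erasure probability $1/k$. Independent uniform inputs give the values $1$, $1$ and $2-1/k$ to the terms of \eqref{eq:cap}, which is optimal. They also give $I(X_1,X_2,S;Z)=2k-2=H(S)$. Hence $C_s=1$.

On the other hand, every $U$ has $I(U;Z)\ge(1-1/k)I(U;Y)$ and $I(U;Y)\le I(U;S)+1$. So \eqref{eq:old} is at most $1/k$ for every distribution, and Theorem~\ref{th1} improves on it by a factor of at least $k$.

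\subsection{Gaussian Channel}
Let $h_{sr}=h_{rd}=h_{se}=a>0$, $h_{sd}=h_{re}=0$ and $P_1=P_2=1$. Independent inputs attain $\Gamma=a^2$, so $C_s\ge C_1(a^2)-\frac12$ for every $Q>0$.

By contrast, the jointly Gaussian evaluation of \eqref{eq:old}, used in \cite[Theorem 2]{zarmehi}, tends to zero as $Q\to\infty$. To see this, note that $R_{\rm DF}\le C_1(a^2)$, so a positive rate requires $I(U;Z)\le C_1(a^2)$. For $O\in\{S,Y,Z\}$ we have $I(U;O)=-\frac12\log(1-\rho_O^2)$, where $\rho_O$ is the $L^2$ norm of the projection of $O/\|O\|$ on the span of $U$. The three normalized variables approach each other as $Q\to\infty$, uniformly over the inputs. Since $\rho_Z$ stays away from one, $I(U;Y)-I(U;S)\to0$.

For an exact value, take $h_{sd}=h_{rd}=1$, $h_{se}=2$, $h_{re}=0$, $P_1=8$ and $P_2=Q=1$. With $t=b_1+b_3$, the ratio in \eqref{eq:lambda} is at most $(1+(|t|+2)^2)/(1+4t^2)$. This gives $\lambda=(21+5\sqrt{17})/8\approx5.202$, attained at $\mathbf b\approx(-0.899,1,1)$. The condition in Theorem~\ref{th3}(b) reads $7.19\ge6.44$, so $C_s\approx1.19$ bits for every $h_{sr}$.

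\section{Conclusion}\label{sec:con}
We gave a lower bound on the secrecy capacity of the REC-SI that contains the earlier DF rate and holds under semantic security. It is tight for two classes of channels with deterministic legitimate outputs, and it is within $0.8$ bit of capacity for the real Gaussian channel with $Q>0$. The secrecy capacity of the general REC-SI, which includes the ordinary relay channel as a special case, is not determined here.

\appendices
\section{Proof of Theorem \ref{th1}}\label{app1}
We use three tools. The first is \cite[Theorem 1]{bunin} with key rate zero; see also \cite{gcp}.

\begin{lemma}\label{lem:gcp}
Consider a finite-alphabet memoryless wiretap channel $q(y,z|x,s)$ with i.i.d.\ state known non-causally at the encoder. For any $p(v,x|s)$ and any function $U_0$ of $V$, every nonnegative rate below
\[
\min\{I(V;Y)-I(V;S),\ I(V;Y|U_0)-I(V;Z|U_0),\ I(V;Y)-I(U_0;S)-I(V;Z|U_0)\}
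\]
is achievable with vanishing maximal error probability and semantic security.
\end{lemma}

\begin{lemma}\label{lem:hash}
Let $(A^n,O^n)$ be i.i.d.\ on finite alphabets, and let $A'$ be a function of $A$. Let $F=(f'(A'^n),f''(A^n))$, where $f',f''$ are independent uniformly random maps to binary strings of lengths $n\alpha+O(1)$ and $n\beta+O(1)$ (empty when the rate is zero). Put
\[
\Lambda=\max\{H(A|O)-\alpha-\beta,\ H(A|A',O)-\beta\}.
\]
For some $\epsilon_n\to0$, the following hold with probability tending to one over the maps.

(a) Suppose that $\alpha=0$ or $\alpha<H(A'|O)$, and also that $\beta=0$ or $\alpha+\beta<H(A|O)$. Then $(F,O^n)$ is within TV $\epsilon_n$ of a pair in which $F$ is uniform and independent of $O^n$.

(b) If $\Lambda<0$, then $A^n$ can be recovered from $(F,O^n)$ with error probability at most $\epsilon_n$.

(c) $H(A^n|F,O^n)\le n([\Lambda]^++\epsilon_n)$.
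\end{lemma}
\begin{proof}
By \cite[Theorem 1]{osrb}, independent random bin indices of sources $A_j^n$ at rates $R_j$ are asymptotically uniform and independent of $O^n$, in expected TV, if $\sum_{j\in\mathcal I}R_j<H(A_{\mathcal I}|O)$ for every nonempty index set $\mathcal I$. Markov's inequality then gives (a).

For (b) and (c), list the sequences that are jointly typical with $O^n$ and have hash value $F$. The list contains $A^n$ with probability tending to one. There are at most $2^{n(H(A|O)+o(1))}$ typical candidates whose $A'$-part is wrong, and each has hash $F$ with probability $2^{-n(\alpha+\beta)+O(1)}$. There are at most $2^{n(H(A|A',O)+o(1))}$ other wrong candidates, and each has hash $F$ with probability $2^{-n\beta+O(1)}$. The expected number of wrong entries is thus at most $2^{n(\Lambda+o(1))}$. Markov's inequality and Fano's inequality for lists finish the proof.
\end{proof}

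The third tool is a continuity bound. If $(A,C)$ and $(\tilde A,\tilde C)$ are at TV distance $\epsilon$, then
\begin{equation}\label{eq:cont}
|H(A|C)-H(\tilde A|\tilde C)|\le H_b(\epsilon)+\epsilon\log|\mathcal A|,
\end{equation}
whatever the alphabet of $C$. This follows by coupling the pairs maximally and conditioning on whether they agree.

\medskip
Fix $p$ as in the theorem. If $r=0$, replace $(T,U_2)$ by $((T,W),U)$ and make $W,U_1$ constant. This can only increase $\theta$, and it leaves all other terms in the $\Delta_j$ unchanged. We may therefore assume that $r>0$ or that $W$ is constant. Put
\[
J=(S,T,W),\qquad \tau=H(T|S)+H(W|S,T,Y_2)=H(T,W|S)-r .
\]
Split $\theta=\theta_1+\theta_2$ with $0\le\theta_1\le H(U_1|S,T,Y_2)$ and $0\le\theta_2\le H(U_2|S)$. Fix $\delta\in(0,1)$, with $\delta<r$ if $r>0$.

A \emph{frame} consists of $B$ blocks of length $n$. We write $\mathbf V(b)$ for the sequence in block $b$ and $\mathbf V$ for the whole frame, and likewise for the other variables. The notation $x\lesssim y$ means $x\le y+c\,nB(\delta+1/B)+o(n)$, where $c$ depends only on $p$, and $n\to\infty$ with $B,\delta$ fixed.

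\emph{Codebook generation:} Using Lemma~\ref{lem:hash}, fix three hash functions.
\begin{enumerate}
\item The hash $f_T$ of $T^n$ has $A'=U_2$, $\alpha=(1-\delta)\theta_2$ and $\alpha+\beta=(1-\delta)H(T|S)$. By (a), it is nearly uniform and independent of $S^n$.
\item The hash $f_W$ of $W^n$ has $A'=U_1$, $\alpha=(1-\delta)\theta_1$ and $\alpha+\beta=H(W|S,T,Y_2)+\delta$. By (a), it is nearly uniform and independent of $(S^n,T^n)$. By (b), $W^n$ can be decoded from it and $(S^n,T^n,Y_2^n)$. If $W$ is constant, $f_W$ is empty.
\item Let $f=(f_T,f_W)$. It has $k=n(\tau+O(\delta))+O(1)$ bits. Of these, $k'=n(1-\delta)\theta+O(1)$ come from the first-level maps and depend only on $U^n$. The hash $g$ of $J^n$ has $A'=U$, with $k'$ first-level bits $g'(U^n)$ placed in those same $k'$ positions, and $k-k'$ further bits. We choose $g$ so that (c) holds for $O\in\{(V,S),(V,Z),(U_0,S)\}$. We also require that (c) hold for $g'$ alone, with $A=A'=U$ and $\beta=0$, for $O\in\{Y,(U_0,Y)\}$.
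\end{enumerate}

For each block, draw a uniform offset $D(b)\in\{0,1\}^k$ and a random table $\Omega(b)$. The entry of the table at $(s^n,a)$ has the law of $T^n$ given $S^n=s^n$ and $f_T(T^n)=a$. All these draws are independent of each other and of the state. Conditional laws on null events are chosen arbitrarily. The variable $G=(D,\Omega)$ has finite range and is known to everyone. It will be fixed at the end.

\emph{Encoding:} In block $b$, the transmitter computes
\[
F(b)=(F_T(b),F_W(b))=D(b)\oplus g(\mathbf J(b-1)),
\]
where the last term is zero for $b=1$. It reads $\mathbf T(b)$ from $\Omega(b)$ at $(\mathbf S(b),F_T(b))$. It then draws $(\mathbf W(b),\mathbf V(b),\mathbf X_1(b))$ from the product law $p^n$ conditioned on $\mathbf S(b)$, $\mathbf T(b)$ and $f_W(W^n)=F_W(b)$. The relay computes $F(b)$ and $\mathbf T(b)$ in the same way from its estimate of $\mathbf J(b-1)$, and draws its input letter by letter from $p(x_2|t,s)$.

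\emph{Decoding at the relay:} At the end of block $b$, the relay estimates $\mathbf W(b)$ from $F_W(b)$, $\mathbf S(b)$, $\mathbf T(b)$ and $\mathbf Y_2(b)$.

\emph{Analysis of the induced distribution:} Suppose first that the relay is handed the true $\mathbf J(b-1)$. Since $D(b)$ is uniform, $F(b)$ is uniform and independent of the earlier blocks, of $\mathbf S(b)$ and of $\Omega(b)$. The blocks, including $F(b)$ and $\Omega(b)$, are therefore i.i.d.

Define the \emph{ideal law} by making two changes in each block. Draw $F_T(b)$ from the law of $f_T(T^n)$ given $S^n=\mathbf S(b)$, and draw $F_W(b)$ from the law of $f_W(W^n)$ given $(S^n,T^n)=(\mathbf S(b),\mathbf T(b))$. Keep the relation $D(b)=F(b)\oplus g(\mathbf J(b-1))$. By items 1 and 2, these changes cost $o(1)$ in TV per block. Under the ideal law, all $nB$ letters are i.i.d.\ according to $p$, and
\begin{equation}\label{eq:chain}
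D(b)=f(\mathbf J(b))\oplus g(\mathbf J(b-1)).
\end{equation}
Under this law the relay errs in some block with probability $o(1)$. The actual relay acts like the aided one until its first error. Hence the actual joint law of $G$ and the frame is within TV $o(1)$ of the ideal law. By \eqref{eq:cont}, the conditional entropies of $\mathbf V$ and $\mathbf U_0$ under the two laws differ by $o(n)$. We compute them under the ideal law.

\emph{Analysis of the receiver's uncertainty:} Let $O$ be $Y$ or $(U_0,Y)$. By \eqref{eq:chain}, $D(b+1)$ and $\mathbf U(b+1)$ determine $g'(\mathbf U(b))$. The chain rule in backward order and item 3 give
\[
H(\mathbf U|\mathbf O,D)\le H(\mathbf U(B))+\sum_{b<B}H\bigl(\mathbf U(b)\,\big|\,\mathbf O(b),g'(\mathbf U(b))\bigr)\lesssim nB\,[H(U|O)-\theta]^+ .
\]
Now $\theta\le H(U|U_0,Y)\le H(U|O)$, and $U$ is a function of $V$. Adding $H(\mathbf V|\mathbf U,\mathbf O)=nBH(V|U,O)$ yields
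\begin{equation}\label{eq:upper}
H(\mathbf V|\mathbf O,G)\lesssim nB\,(H(V|O)-\theta),\qquad O\in\{Y,(U_0,Y)\}.
\end{equation}

\emph{Analysis of the information leakage:} Let $O$ be $(V,S)$, $(V,Z)$ or $(U_0,S)$. We claim that
\begin{equation}\label{eq:leak}
I(\mathbf O;G)\lesssim nB\,L(O),\qquad L(O)=\max\{0,\ \theta-H(U|O),\ \tau-H(J|O)\}.
\end{equation}

First consider the tables. Given $(\mathbf S,\mathbf T)$, they are independent of $(\mathbf O,D)$. Also, $\Omega(b)$ is independent of $(\mathbf S(b),F_T(b))$. Therefore
\[
I(\mathbf O;\Omega|D)\le I(\mathbf S,\mathbf T;\Omega)\le B\,H(T^n|S^n,f_T(T^n))\le nB\delta H(T|S)+o(n),
\]
where the last step uses item 1 and \eqref{eq:cont}.

Next consider the offsets. By \eqref{eq:chain}, $D$ is a function of $\mathbf J$, so
\[
I(\mathbf O;D)\le Bk-H(\mathbf J|\mathbf O)+H(\mathbf J|\mathbf O,D).
\]
Moreover, $D(b+1)$ and $\mathbf J(b+1)$ determine $g(\mathbf J(b))$. The backward chain rule and item 3 give
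\[
H(\mathbf J|\mathbf O,D)\lesssim nB\max\{0,\ H(J|O)-\tau,\ H(J|U,O)-(\tau-\theta)\}.
\]
Since $H(\mathbf J|\mathbf O)=nBH(J|O)$ and $H(J|O)-H(J|U,O)=H(U|O)$, this proves \eqref{eq:leak}.

Substitute $\tau=H(T,W|S)-r$, and use $H(U|V)=0$ and $\theta\le H(U|U_0,S)$. This gives
\[
L(V,S)=\theta+\Delta_1,\qquad L(V,Z)=\theta+\Delta_2,\qquad L(U_0,S)=\Delta_0 .
\]
The inequality $H(A|C,G)\ge H(A|C)-I(A,C;G)$ then shows that
\begin{equation}\label{eq:lower}
\begin{aligned}
H(\mathbf V|\mathbf S,G)&\gtrsim nB\,(H(V|S)-\theta-\Delta_1),\\
H(\mathbf V|\mathbf U_0,\mathbf Z,G)&\gtrsim nB\,(H(V|U_0,Z)-\theta-\Delta_2),\\
H(\mathbf U_0|\mathbf S,G)&\gtrsim nB\,(H(U_0|S)-\Delta_0).
\end{aligned}
\end{equation}

\emph{Outer code:} Return to the actual law, in which $G$ is independent of $\mathbf S$. For each value $\gamma$ of $G$, the relay's rule defines a channel $q_\gamma(\mathbf y,\mathbf z|\mathbf x_1,\mathbf s)$, and any relay errors are part of this channel. The transmitter's rule defines a kernel $p_\gamma(\mathbf v,\mathbf x_1|\mathbf s)$. By \eqref{eq:upper} and \eqref{eq:lower}, the three expressions of Lemma~\ref{lem:gcp}, averaged over $\gamma$, are
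\begin{align*}
H(\mathbf V|\mathbf S,G)-H(\mathbf V|\mathbf Y,G)&\gtrsim nB\tilde R,\\
H(\mathbf V|\mathbf U_0,\mathbf Z,G)-H(\mathbf V|\mathbf U_0,\mathbf Y,G)&\gtrsim nB\hat R,\\
H(\mathbf U_0|\mathbf S,G)+H(\mathbf V|\mathbf U_0,\mathbf Z,G)-H(\mathbf V|\mathbf Y,G)&\gtrsim nB\bigl(\hat R+I(U_0;Y)-I(U_0;S)-\Delta_0\bigr).
\end{align*}
By hypothesis, the last right-hand side is at least $nB\hat R$.

Choose fixed values $\gamma_1,\dots,\gamma_m$ whose empirical distribution approximates the law of $G$. Regard $m$ frames, run independently with these values, as one letter of a memoryless wiretap channel with state. Each of the three expressions is additive over independent frames, so Lemma~\ref{lem:gcp} applies with the averages above, up to an arbitrarily small error. A code for this channel, combined with the fixed relay rule, is a code for the REC-SI with the same error probability and leakage. Other block lengths are reached by padding with constant inputs. Letting $m$, then $n$, then $B$ tend to infinity, and finally $\delta\to0$, proves the theorem.\hfill$\square$

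\begin{remark}\label{rem:cost}
Suppose that the input alphabets are real and contain $0$, and that for each $j$ either $\mathbb EX_j^2<P_j$ or $X_j=0$. Restrict the transmitter to frames of energy at most $nBP_1$, sending the zero frame instead of any other. Let the relay send zeros as soon as it would exceed $nBP_2$. By the law of large numbers these changes cost $o(1)$ in TV. The same rate is thus achieved by codes that meet both power constraints with probability one.
\end{remark}

\section{Proof of Theorem \ref{th2}}\label{app2}
The following bound extends \cite[Proposition 1]{halabi} by the usual cut-set argument \cite{cover}. It also holds for the Gaussian channel, with differential entropies in the proof.

\begin{lemma}\label{lem:conv}
Suppose that $Y_2$ is conditionally independent of $(Y,Z)$ given $(X_1,X_2,S)$. For any sequence of codes of rate $R$ with vanishing average error probability and leakage rate,
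\[
R\le\min\{I(X_1;Y,Y_2|X_2,S),\ I(X_1,X_2;Y|S),\ I(X_1,X_2,S;Y|Z)\}+o(1),
\]
evaluated at the time-averaged distribution of $(X_1,X_2,S)$ under the code.
\end{lemma}
\begin{proof}
Let $K$ be the relay's private randomness, so that $X_{2i}$ is a function of $(Y_2^{i-1},S^n,K)$. By Fano's inequality and the secrecy condition, $nR-o(n)$ is at most each of
\begin{align*}
I(M;Y^n,Y_2^n|S^n,K)&\le\textstyle\sum_iI(X_{1i};Y_i,Y_{2i}|X_{2i},S_i),\\
I(M;Y^n|S^n)&\le\textstyle\sum_iI(X_{1i},X_{2i};Y_i|S_i),\\
I(M;Y^n|Z^n)&\le\textstyle\sum_iH(Y_i|Z_i)-H(Y^n|Z^n,M,X_1^n,X_2^n,S^n).
\end{align*}
By the hypothesis, the last entropy equals $\sum_iH(Y_i|Z_i,X_{1i},X_{2i},S_i)$. Each single-letter term is a conditional entropy minus a linear function of the input distribution, and hence is concave. Averaging over $i$ completes the proof.
\end{proof}

For deterministic $Y$ and $Y_2$, Lemma~\ref{lem:conv} shows that the right-hand side of \eqref{eq:cap} is an upper bound. For achievability, take $T=X_2$, $W=Y_2$, $V=Y$ and $U_0,U_1,U_2$ constant in Theorem~\ref{th1}. Then $\theta=0$ and $r=H(Y_2|X_2,S)$, so
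\[
\tilde R=\min\{H(Y|S),H(Y,Y_2|X_2,S)\},\qquad \hat R=\min\{H(Y|Z),E\},
\]
where
\begin{align*}
E&=H(S)+H(Y,Y_2,Z|X_2,S)-H(Z)\\
&=H(Y,Y_2|X_2,S)+H(S)-I(S,X_2,Y_2,Y;Z).
\end{align*}
Under the condition in (a), $E\ge H(Y,Y_2|X_2,S)$. This proves (a).

For (b), let $X_2$ be uniform and independent of $(X_1,S)$. Then $E=H(S,Y',Y_2|Z)$, and the four terms above become those of \eqref{eq:prim}. In the converse, Lemma~\ref{lem:conv} gives the first three terms. For the fourth, note that $Y^n$ is a function of $(S^n,Y'^n,Y_2^n,K)$. Also $K$ is independent of $(M,Z^n)$, because the relay does not affect $Z$. Hence
\[
nR-o(n)\le I(M;Y^n|Z^n)\le I(M;S^n,Y'^n,Y_2^n|Z^n,K)\le\sum_iH(S_i,Y'_i,Y_{2i}|Z_i).
\]
Concavity bounds this by $nH(S,Y',Y_2|Z)$ at the same time-averaged distribution.\hfill$\square$

\section{Proof of Theorem \ref{th3}}\label{app3}
We first transfer Theorem~\ref{th1} to the Gaussian channel.

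\begin{lemma}\label{lem:gauss}
Let $Q>0$. Let $(S,X_1,X_2,W,V)$ be zero-mean jointly Gaussian and independent of the noises, with $\mathbb EX_j^2\le P_j$. Suppose that $W$ is independent of $(S,X_2)$ and that $\Var(V|S,X_2,W)>0$. Then
\begin{equation}\label{eq:glem}
2^{2C_s}\ge\frac{\min\bigl\{\Var(V|S),\ \Var(V|Z),\ 2^{2I(W;Y_2|S,X_2)}\Var(V|S,X_2,W)\bigr\}}{\Var(V|Y)} .
\end{equation}
\end{lemma}
\begin{proof}
The claim is that $C_s$ is at least
\begin{equation}\label{eq:three}
I(V;Y)-\max\{I(V;S),\ I(V;Z),\ I(V;S,X_2,W)-I(W;Y_2|S,X_2)\}.
\end{equation}
This is \eqref{eq:main} with $T=X_2$, constant $U_0,U_1,U_2$, and $\Delta_2$ omitted.

\emph{Quantization.} Let a bar denote rounding toward zero to the grid $\{i2^{-j}:|i|\le4^j\}$. The encoders use only $\bar S$, and the relay and the receiver round their outputs. This gives a memoryless channel with finite state $\bar S$, in which the true state is drawn from its law given $\bar S$. Use the distribution of $(\bar S,\bar X_1,\bar X_2,\bar W,\bar V)$ on this channel, which meets the condition of Remark~\ref{rem:cost}. With the same noises, its unrounded outputs $Y_2^*,Y^*,Z^*$ differ from $Y_2,Y,Z$ by terms that are independent of the noises and vanish in $L^2$ as $j\to\infty$.

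Lower semicontinuity of mutual information gives $\liminf I(\bar V;\bar Y^*)\ge I(V;Y)$. It applies also to $I(\bar W;\bar Y_2^*|\bar S,\bar X_2)=I(\bar W;\bar Y_2^*,\bar S,\bar X_2)$. Rounding cannot increase $I(V;S)$ or $I(V;S,X_2,W)$.

For the eavesdropper, write $Z^*=Z+\Xi$, and split $N_3=N_a+N_b$ into independent Gaussians with $\Var N_b=\epsilon$. Then
\[
I(\bar V;Z^*)\le I(V;Z-N_b,\ \Xi+N_b)\le I(V;Z-N_b)+C_1(\mathbb E\Xi^2/\epsilon).
\]
Letting $j\to\infty$ and then $\epsilon\to0$ gives $\limsup I(\bar V;Z^*)\le I(V;Z)$. Fix a large $j$.

\emph{A stronger eavesdropper with finite alphabet.} We upgrade the eavesdropper's channel, in the spirit of \cite{tal}. Let $A=(\bar X_1,\bar X_2,\bar S,\bar Y_2^*,\bar Y^*)$, which has finite range. The densities $p(z^*|a)$ are continuous. For any $\epsilon>0$ we can therefore write them as $(1-\epsilon)q(z^*|a)+\epsilon q'(z^*|a)$, where $q,q'$ are densities and each $q(\cdot|a)$ is a step function on a common finite family of disjoint bounded intervals.

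Let $Z^\circ$ be the index of the interval containing $Z^*$ when the first component is selected, and let $Z^\circ=A$ otherwise. Then $Z^*$ can be simulated from $Z^\circ$ alone, with the correct joint law with $A$. A code that is secure against $Z^\circ$ is thus secure against $Z^*$. Conditioning on the selected component gives
\[
I(\bar V;Z^\circ)\le I(\bar V;Z^*)+H_b(\epsilon)+\epsilon\log|\mathcal A|.
\]

\emph{Common randomness.} Append to the state an independent uniform binary string $K$ that does not affect the channel, with $H(K)\ge H(\bar X_2,\bar W)$. Then $\Delta_2=0$, and the other terms are unchanged. By Theorem~\ref{th1} and Remark~\ref{rem:cost}, every rate below \eqref{eq:three} is achievable if the encoders share some finite number $\ell$ of secret uniform bits, where $\ell$ depends on the block length.

To produce these bits, add one channel use with zero inputs, state $S_0$ and eavesdropper output $Z_0$. Both encoders use $\lfloor2^iS_0\rfloor\bmod2^\ell$. Given $Z_0$, the variable $S_0$ is Gaussian with a fixed positive variance. Shifting it by at most $2^{\ell-i}$ changes its law by a TV distance that tends to zero as $i\to\infty$. The bits therefore become uniform and independent of $Z_0$ in TV. They are independent of the states and noises at all other times. For each block length we may take $i$ as large as we like. By \eqref{eq:cont}, the maximal error probability and the leakage then change by arbitrarily little, uniformly over the message distribution.
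\end{proof}

\emph{Converse of (a):} Apply Lemma~\ref{lem:conv}, and consider the zero-mean Gaussian vector with the same second moments as the time-averaged $(X_1,X_2,S)$. Subtract linear estimates and use the fact that the Gaussian law maximizes entropy for a given second moment. The three terms of the lemma are then at most $C_1$ of the three terms in \eqref{eq:Gamma}. Hence $C_s\le C_1(\Gamma)$.

\emph{Achievability of (a):} Assume $\Gamma>0$, take a maximizer of \eqref{eq:Gamma}, and put $P=\Var(X_1|X_2,S)$. As in \cite{halabi}, we let $V$ imitate the receiver's output.

Suppose that $|h_{sr}|\ge|h_{sd}|$. Take $W=X_1-\mathbb E[X_1|X_2,S]$ and $V=Y_0+N_0$, where $N_0\sim\mathcal N(0,1+\nu)$ is independent of everything else. Then $\Var(V|Y)\le\mathbb E(V-Y)^2=2+\nu$. Both $\Var(V|S)$ and $\Var(V|Z)$ are at least $1+\nu+\Gamma$. The third term in \eqref{eq:glem} is
\[
(1+h_{sr}^2P)(1+\nu)=1+\nu+(h_{sr}^2+h_{sd}^2)P\ge1+\nu+\Gamma .
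\]
Thus $2^{2C_s}\ge(1+\Gamma)/(2+\nu)$.

Suppose instead that $|h_{sr}|<|h_{sd}|$. Take $W=0$ and $V=Y_0$. Then $\Var(V|Y)\le1$, the first two terms in \eqref{eq:glem} are at least $\Gamma$, and the third is $h_{sd}^2P\ge\Gamma/(1+\nu)$. Since also $C_s\ge0$,
\[
2^{2C_s}\ge\max\Bigl\{1,\frac{\Gamma}{1+\nu}\Bigr\}\ge\frac{1+\Gamma}{2+\nu}.
\]

\emph{Converse of (b):} Put $\eta=\mathbf h\cdot\mathbf b$, $\zeta=\mathbf g\cdot\mathbf b$, $\mathbf d=\eta\mathbf h-\lambda\zeta\mathbf g$ and $\mathbf X=(X_1,X_2,S)$. The point $\mathbf b$ maximizes $(\mathbf h\cdot\mathbf b')^2-\lambda(\mathbf g\cdot\mathbf b')^2$ over the box in \eqref{eq:lambda}, and the gradient there is $2\mathbf d$. Hence $d_j=0$ whenever $b_j^2<P_j$, and
\begin{equation}\label{eq:kkt}
\sum_j|d_j|\sqrt{P_j}=\mathbf d\cdot\mathbf b=\eta^2-\lambda\zeta^2=\lambda-1 .
\end{equation}

Following the correlated-noise argument of \cite{khisti}, give $(N_2,N_3)$ the correlation coefficient $\varphi=\zeta/\eta$. We have $|\varphi|<1$ because $\lambda>1$. This change affects neither the error probability nor the leakage of any code, and Lemma~\ref{lem:conv} still applies. Now $Y-\lambda\varphi Z=\mathbf d\cdot\mathbf X/\eta+N_2-\lambda\varphi N_3$. By \eqref{eq:kkt} and Minkowski's inequality, $\mathbb E(\mathbf d\cdot\mathbf X)^2\le(\lambda-1)^2$. Using $(\lambda-1)/\eta^2=1-\lambda\varphi^2$, we obtain
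\[
\mathbb E(Y-\lambda\varphi Z)^2\le(\lambda-1)(1-\lambda\varphi^2)+1-2\lambda\varphi^2+\lambda^2\varphi^2=\lambda(1-\varphi^2).
\]
Since $\Var(N_2|N_3)=1-\varphi^2$, it follows that $I(\mathbf X;Y|Z)\le\frac12\log\lambda$.

\emph{Achievability of (b):} Let $\mathbf X=\mathbf b\,\xi+\mathbf E$, where $\xi\sim\mathcal N(0,1)$ and $E_j\sim\mathcal N(0,P_j-b_j^2)$ are all independent. Then $\mathbf d\cdot\mathbf E=0$, so $\mathbf d\cdot\mathbf X=(\lambda-1)\xi$. Take $W=0$ and
\[
V=\xi+\eta\,\mathbf h\cdot\mathbf X=\lambda(\xi+\zeta\,\mathbf g\cdot\mathbf X).
\]
The variable $V-\eta Y=\xi-\eta N_2$ is uncorrelated with $Y$, and $V-\lambda\zeta Z=\lambda(\xi-\zeta N_3)$ is uncorrelated with $Z$. Hence
\[
\Var(V|Y)=1+\eta^2,\qquad \Var(V|Z)=\lambda^2(1+\zeta^2)=\lambda(1+\eta^2).
\]
Finally, $E_1$ is independent of $(\xi,X_2,S)$, and $\eta^2\ge\lambda-1$. The hypothesis therefore gives
\[
\Var(V|S)\ge\Var(V|S,X_2)\ge\eta^2h_{sd}^2(P_1-b_1^2)\ge\frac{\eta^2\lambda^2}{\lambda-1}\ge\lambda(1+\eta^2).
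\]
Lemma~\ref{lem:gauss} yields $2^{2C_s}\ge\lambda$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, 1949.
\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{chen} Y. Chen and A. J. H. Vinck, ``Wiretap channel with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{gp} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, 1980.
\bibitem{chia} Y.-K. Chia and A. El Gamal, ``Wiretap channel with causal state information,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{gcp} Z. Goldfeld, P. Cuff, and H. H. Permuter, ``Wiretap channels with random states non-causally available at the encoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020; arXiv:1608.00743.
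\bibitem{bunin} A. Bunin, Z. Goldfeld, H. H. Permuter, S. Shamai, P. Cuff, and P. Piantanida, ``Key and message semantic-security over state-dependent channels,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 15, 2020; arXiv:1708.04283.
\bibitem{halabi} M. El-Halabi, T. Liu, C. Georghiades, and S. Shamai, ``Secret writing on dirty paper: A deterministic view,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012; arXiv:1101.1688.
\bibitem{lai} L. Lai and H. El Gamal, ``The relay--eavesdropper channel: Cooperation for secrecy,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{aggarwal} V. Aggarwal, L. Sankar, A. R. Calderbank, and H. V. Poor, ``Secrecy capacity of a class of orthogonal relay eavesdropper channels,'' arXiv:0812.2275.
\bibitem{wiese} M. Wiese and H. Boche, ``Strong secrecy for multiple access channels,'' arXiv:1209.4557.
\bibitem{lee} S.-H. Lee and A. Khisti, ``The degraded Gaussian diamond-wiretap channel,'' arXiv:1504.05900.
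\bibitem{zarmehi} N. Zarmehi, ``Achievable secrecy rate for the relay eavesdropper channel with non-causal state available at transmitter and relay,'' arXiv:2110.07977, 2021.
\bibitem{zaidi} A. Zaidi, L. Vandendorpe, and P. Duhamel, ``Lower bounds on the capacity regions of the relay channel and the cooperative relay-broadcast channel with non-causal side information,'' in \emph{Proc. IEEE ICC}, 2007.
\bibitem{lim} S. H. Lim, K. T. Kim, and Y.-H. Kim, ``Distributed decode--forward for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{kolte} R. Kolte, A. \"Ozg\"ur, and H. Permuter, ``Cooperative binning for semideterministic channels,'' arXiv:1508.05149.
\bibitem{gattegno} I. B. Gattegno, H. H. Permuter, S. Shamai, and A. \"Ozg\"ur, ``Cooperative binning for semi-deterministic channels with non-causal state information,'' arXiv:1703.08099.
\bibitem{osrb} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
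\bibitem{cover} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{tal} I. Tal and A. Vardy, ``How to construct polar codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{khisti} A. Khisti and G. W. Wornell, ``Secure transmission with multiple antennas I: The MISOME wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\end{thebibliography}
\end{document}
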